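\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bff}{\boldsymbol{f}}

\title{The Cost of Estimating Directional Components in Kernel Specification Tests: Sharp Detection Boundaries on High-Dimensional Spheres}
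\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel specification tests project the regression errors on the eigenvectors of the kernel matrix, which stand in for the eigenfunctions of the kernel operator. We determine how much power this substitution costs in a high-dimensional model. The covariates are uniform on the unit sphere of $\mathbb{R}^d$, the errors are Gaussian with unknown variance, the null regression function is known, and the kernel is a fixed smooth inner-product kernel such as the Gaussian. The misspecification $f$ is a spherical harmonic of degree $r$, and $n\asymp d^\nu$ for a non-integer $\nu<r$. With population eigenfunctions, the detection boundary is $n\|f\|^2\asymp d^{r/2}$. We prove that tests which put piecewise monotone weights on the squared empirical components, including ridge tests and truncation at any level, cannot improve on $n\|f\|^2\asymp d^{\,r-\lceil\nu\rceil/2}$. For such tests, the sample-size exponent for a departure of fixed size is $\lfloor 4r/3\rfloor/2$ instead of $r/2$. When $\nu>r-\lceil\nu\rceil/2$, equally weighted truncation attains the boundary. We find its exact limiting power and show that its optimal truncation level is $n/2$. For $r>\lceil\nu\rceil$, a smaller polynomial loss holds for every test based on the squared empirical components. No eigengap condition is used.
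\end{abstract}

\noindent\textbf{Keywords:} Detection boundary; High-dimensional covariates; Random kernel matrix; Specification test; Truncation

\section{Introduction}

Consider the regression model
\[
Y=\mathcal{M}_{\theta_0}(X)+\varepsilon,\qquad f(X)=\E(\varepsilon\mid X),
\]
which is correctly specified when $f=0$. Let $\be$ be the vector of errors in a sample of size $n$, and let $\bK$ be the matrix with entries $k(x_\alpha,x_\beta)$. Write $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ for the eigenvalues of $\bK/n$ and $\bU_1,\dots,\bU_n$ for orthonormal eigenvectors. The kernel conditional moment (KCM) statistic of \cite{muandet} is
\[
nT_n=\sum_{i=1}^n\hat\lambda_iZ_i^2,\qquad Z_i=\bU_i^\top\be .
\]
We call the $Z_i$ the empirical directional components. Their population counterparts are $n^{-1/2}\be^\top\phi_i(\boldsymbol{x})$, where the $\phi_i$ are the eigenfunctions of the kernel operator.

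Cui, Li and Song \cite{cui} drew attention to the difference between the two. They argued from perturbation theory that components with small eigengaps mostly add noise, and that this lowers power. They proposed keeping only the first $J$ components, reported gains in simulations with $10$ and $20$ covariates, and left the optimal choice of $J$ open. Their analysis bounds the error of one eigenvector at a time. It does not show how much power is lost, or whether a better use of the empirical components would recover it.

We answer these questions when $X$ is uniform on the sphere in $\mathbb{R}^d$ and $f$ is a spherical harmonic of degree $r$. We take $n\asymp d^\nu$ with $\nu<r$ not an integer, and put $m=\lceil\nu\rceil$. The errors are Gaussian, $\theta_0$ is known, and the kernel is fixed (Assumptions \ref{a:model}--\ref{a:growth}). Truncating the \emph{population} components detects $f$ once $n\|f\|^2\gg d^{r/2}$, and no test improves this order. For the \emph{empirical} components we obtain three results.

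\begin{enumerate}
\item A test that thresholds $\sum_iw_iZ_i^2$, with piecewise monotone weights, has trivial power when $n\|f\|^2\ll d^{\,r-m/2}$ (Theorem \ref{t:filter}). The weights and the threshold may depend on the covariates in any way. The loss relative to the population components is the factor $d^{(r-m)/2}$.
\item This boundary is sharp. When $\nu>r-m/2$, so that it corresponds to vanishing signals, equally weighted truncation attains it. We compute the limiting power for every $J$ proportional to $n$, and the best choice is $J=n/2$ (Theorem \ref{t:power}). The sample-size exponent for a fixed signal is $\lfloor4r/3\rfloor/2$ (Corollary \ref{c:exponent}).
\item When $r>m$, a polynomial loss, with a smaller exponent, holds for every test that sees the errors only through $Z_1^2,\dots,Z_n^2$ (Theorem \ref{t:all}). This covers every rule that chooses the truncation level from these quantities.
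\end{enumerate}

The first result confirms the thesis of \cite{cui} that estimating the eigensystem costs power. The second shows that, against these alternatives, the remedy is different from theirs. The power comes from components that have no eigengap at all, and it is lost on the boundary if only $o(n)$ components are kept.

Escanciano \cite{escanciano} showed that omnibus tests have appreciable local power in only a few directions. Yan and Zhang \cite{yan} quantified a related weakness of unregularized kernel two-sample tests in high dimension. Spectral regularization restores minimax rates in \cite{hagrass,sang}, under source and eigenvalue decay conditions and with enough data to estimate the regularized operator. Our analysis differs from this work in three respects. First, the eigenspace that contains $f$ has dimension much larger than $n$, so it cannot be estimated. Ghorbani et al.\ \cite{ghorbani} proved that kernel ridge regression does not learn $f$ in this regime. Second, our lower bound holds for a whole class of filters at once, and it is polynomially larger than the minimax rate when $r>m$. Third, the cut-off may fall inside a cluster of eigenvalues, where perturbation bounds such as those of \cite{jirak,stankewitz} do not apply.

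The proofs use random matrix methods. The decomposition of $\bK$ by degree comes from \cite{ghorbani}, and the limiting spectrum of such matrices is studied in \cite{chengsinger,luyau,dubova}. The global law is too coarse for a test, which needs sums of $n$ terms to precision $\sqrt n$. We reach that precision by combining rotation invariance, a leave-one-out martingale and hypercontractivity. A related combination of symmetry, a Poincar\'e inequality and $\ell^4$ bounds appears in \cite{black} for the Anderson model.

Section \ref{s:sphere} collects facts about kernels on the sphere and gives the benchmarks. Section \ref{s:effect} measures the estimation effect, Section \ref{s:trunc} treats the truncation level, and Section \ref{s:concl} concludes. Proofs are in the Appendix. The following assumptions hold throughout, and all limits are taken as $d\to\infty$.

\begin{assumption}\label{a:model}
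The observations are i.i.d., $\theta_0$ is known, and $X$ is uniform on the unit sphere of $\mathbb{R}^d$. The error is $\varepsilon=f(X)+\tau e$, where $e$ is standard normal and independent of $X$, and $\tau\in[1/2,1]$ is unknown.
\end{assumption}

Taking $\theta_0$ as known isolates the effect of the eigensystem, as in \cite[Section 3]{cui}.

\begin{assumption}\label{a:kernel}
$k(x,y)=h(\langle x,y\rangle)$, where $h(t)=\sum_{j\ge0}h_jt^j$ is a fixed entire function with all $h_j>0$.
\end{assumption}

The Gaussian kernel $\exp(-\gamma|x-y|^2)$ with fixed $\gamma$ has $h(t)=e^{2\gamma(t-1)}$. On the unit sphere, a constant $\gamma$ is the order given by the median heuristic.

\begin{assumption}\label{a:growth}
The degree $r\ge1$ is fixed, and $n\asymp d^\nu$ for a fixed non-integer $\nu\in(0,r)$. We write $m=\lceil\nu\rceil$, so that $1\le m\le r$.
\end{assumption}

We write $\|\cdot\|_a$ for $L_a$ norms, $\|f\|=\|f\|_2$, and $|\cdot|$ for the Euclidean norm. Operator and Hilbert--Schmidt norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$. Constants $C$ may depend on $h,r,\nu$ and the constants in $n\asymp d^\nu$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le d^\epsilon B$ w.o.p.\ for every $\epsilon>0$.

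\section{Introduction to Kernels on the Sphere}\label{s:sphere}

Let $\V_j$ be the space of spherical harmonics of degree $j$. Its dimension $N_j$ is nondecreasing in $j$, and $N_j\sim d^j/j!$. Its reproducing kernel in $L_2$ is $N_jQ_j(\langle x,y\rangle)$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. Hence
\begin{equation}\label{e:funk}
\E\big[Q_i(\langle x,X\rangle)\,Q_j(\langle X,y\rangle)\big]=1\{i=j\}\,Q_j(\langle x,y\rangle)/N_j .
\end{equation}
Expand $h=\sum_j\mu_jQ_j$. Each power $t^i$ is a convex combination of $Q_0,\dots,Q_i$, and the coefficient of $Q_i$ tends to one. It follows that
\begin{equation}\label{e:mu}
\mu_j\ge0,\qquad \mu_j\to h_j,\qquad \sum_j\mu_jR^j\le h(R)\quad(R\ge1).
\end{equation}
The kernel operator has eigenvalue $\mu_j/N_j$ on $\V_j$. For large $d$, its leading $J_r=N_0+\dots+N_r$ eigenfunctions span the harmonics of degree at most $r$.

Let $\bQ_j$ be the matrix with entries $Q_j(\langle x_\alpha,x_\beta\rangle)$, so that $\bK=\sum_j\mu_j\bQ_j$. We use the quantities
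\[
\bB=\bQ_r-\bI,\qquad \sigma_j=\sqrt{n/N_j},\qquad \sigma=\mu_m\sigma_m,\qquad c=\sum_{j\ge m}\mu_j .
\]
The terms with $j<m$ have rank $o(n)$. The rest of $\bK$ is $c\bI$ plus a fluctuation of size $\sigma$, which comes mainly from degree $m$.

For lower bounds we use a mixture of alternatives. For $0\le\rho\le1/2$, let $\Pp_\rho$ be the law of the data when $\tau^2=1-\rho^2$ and the coefficients of $f$ in an orthonormal basis of $\V_r$ are independent $\mathcal{N}(0,\rho^2/N_r)$. Then $\Pp_0$ belongs to the null hypothesis, and under $\Pp_\rho$
\begin{equation}\label{e:mix}
\be\mid\boldsymbol{x}\sim\mathcal{N}(0,\bI+\rho^2\bB).
\end{equation}
We say that a test has \emph{trivial power} if $\Pp_\rho(\text{reject})-\Pp_0(\text{reject})\to0$. For $\rho>0$ we have $\|f\|/\rho\to1$ in probability. So a test of level $\alpha_0$ with trivial power has worst-case power at most $\alpha_0+o(1)$ over $\{f\in\V_r:\rho/2\le\|f\|\le2\rho\}$.

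The next proposition gives the benchmarks. Parts (a) and (b) are standard calculations of minimax testing; see \cite{ingster}.

\begin{proposition}\label{p:bench}
\begin{enumerate}
\item[(a)] The test that rejects when $\sum_{i\le J_r}(\be^\top\phi_i(\boldsymbol{x}))^2/|\be|^2>J_r+\sqrt{2J_r/\alpha_0}$ has level $\alpha_0$. Its power tends to one if $f\in\V_r$, $\|f\|\le1$ and $n\|f\|^2/d^{r/2}\to\infty$.
\item[(b)] Every test has trivial power if $n\rho^2=o(d^{r/2})$.
\item[(c)] For all $\rho\le1/2$, the test that rejects when $\sum_{i\le J}\hat\lambda_iZ_i^2>t_0+t_1|\be|^2$ has trivial power. Here $J\ge1$, $t_0$ and $t_1$ may be any functions of the covariates.
\end{enumerate}
\end{proposition}

By part (c), truncation does not help while the KCM weights $\hat\lambda_i$ are kept. The reason is the weight on the constant eigenfunction, so this part would change if an intercept were fitted. From now on we allow other weights.

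\section{Estimation Effect from the Empirical Eigenvectors}\label{s:effect}

Put $A_{ij}=\bU_i^\top\bB\bU_j$. By \eqref{e:mix}, the conditional mean of $Z_i^2$ under $\Pp_\rho$ is $1+\rho^2A_{ii}$. The diagonal of $A$ therefore records the signal in each squared component. We first describe this diagonal and then turn to power.

\subsection{The Signal in the Empirical Components}

Define
\[
\kappa=\frac{\mu_r\sigma_r^2}{\sigma}\asymp\sigma_r\,d^{-(r-m)/2},\qquad\text{so that}\qquad \kappa\sqrt n\asymp n\,d^{\,m/2-r}.
\]
For $p\in(0,1)$, let $x_p$ be the upper $p$-quantile of the semicircle density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. Write $\bff=(f(x_1),\dots,f(x_n))^\top$.

\begin{theorem}\label{t:signal}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] W.o.p., simultaneously for all intervals $I\subset\{1,\dots,n\}$,
\[
\Big|\sum_{i\in I}A_{ii}\Big|\le C\kappa|I|+d^\epsilon\sigma_r\min\{|I|,\sqrt n\}.
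\]
\item[(b)] If $\nu>r-m/2$ and $J/n\to p\in(0,1)$, then
\[
\frac1{n\kappa}\sum_{i\le J}A_{ii}\overset{p}{\longrightarrow}\frac{(4-x_p^2)^{3/2}}{6\pi}.
\]
\item[(c)] For each deterministic $f\in\V_r$, with constants not depending on $f$,
\[
\max_J\Big|\sum_{i\le J}\big\{(\bU_i^\top\bff)^2-\|f\|^2(1+A_{ii})\big\}\Big|\prec\|f\|^2\sqrt n .
\]
\item[(d)] For large $d$, $\ \E\sum_iA_{ii}^2\le d^\epsilon n\sigma_r^2\big(d^{-(r-m)/2}+n^{-1/4}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The eigenvalues of $\bB$ have root mean square of order $\sigma_r$. Part (a) says that, on average over long blocks, the empirical basis shows only the fraction $d^{-(r-m)/2}$ of this. Informally, the eigenvectors are set by the sampling noise in degree $m$, and degree $r$ only tilts them.
\end{remark}

\subsection{The Loss of Power}

A \emph{filter test with $L$ pieces} rejects when
\[
\sum_{i=1}^nw_iZ_i^2>t_0 .
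\]
Here $w$ and $t_0$ are arbitrary functions of the covariates, and $\{1,\dots,n\}$ splits into at most $L$ intervals on each of which $w$ is monotone. Examples are the KCM test, its truncations, equally weighted truncations and bands, and ridge weights $\hat\lambda_i/(\hat\lambda_i+\lambda)$. Weights may be negative. Versions studentized by $|\be|^2=\sum_iZ_i^2$ are therefore included.

\begin{theorem}\label{t:filter}
Let a test be any function of the covariates and of the decisions of $M$ filter tests with $L$ pieces. For every $\epsilon>0$,
\[
\big|\Pp_\rho(\mathrm{reject})-\Pp_0(\mathrm{reject})\big|\le CM\Big\{\rho^2n\,d^{\,m/2-r}+L\rho^2n^{3/4}d^{\,\epsilon-r/2}\Big\}^{2/5}+o(1).
\]
In particular, the test has trivial power in each of the following cases:
\begin{enumerate}
\item[(i)] $L$ and $M$ are bounded, and $n\rho^2=o(d^{\,r-m/2})$;
\item[(ii)] $L$ and $M$ are $d^{o(1)}$, and $n\rho^2\le d^{\,r-m/2-\epsilon}$ for some $\epsilon>0$.
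\end{enumerate}
\end{theorem}

Case (ii) covers Bonferroni and maximum-type tests over a logarithmic grid of truncation levels or ridge parameters. The next theorem places no restriction on how the squared components are used.

\begin{theorem}\label{t:all}
Let $\omega=\min\{(r-m)/4,\ \nu/8\}$, and suppose $n\rho^2\le d^{\,r/2+\omega-\epsilon}$ for some $\epsilon>0$. Then every test that is a function of the covariates and of $Z_1^2,\dots,Z_n^2$ has trivial power.
\end{theorem}

Suppose $r\ge3$ and $\nu$ is slightly larger than $r/2$. Then $m<r$ and $\omega>0$. A fixed departure of degree $r$ is then detected by the squared population components with probability tending to one, while the squared empirical components carry asymptotically no information about it. We do not claim that the exponent $\omega$ is sharp.

\section{Choosing the Truncation Level}\label{s:trunc}

For $1\le J<n$, consider the equally weighted truncated statistic
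\[
R_J=\frac{\sum_{i\le J}Z_i^2}{\sum_{i\le n}Z_i^2}.
\]
Under the null hypothesis it has the $\mathrm{Beta}(J/2,(n-J)/2)$ distribution. The $R_J$ test rejects above the $1-\alpha_0$ quantile of this law and has exact level $\alpha_0$. Define
\[
\Lambda=\frac{n\|f\|^2}{\tau^2\sqrt{2N_r}}\cdot\frac{\mu_r}{\mu_m}\sqrt{\frac{N_m}{N_r}},\qquad
\mathcal{E}(p)=\frac{(4-x_p^2)^{3/2}}{6\pi\sqrt{p(1-p)}} .
\]
The first factor of $\Lambda$ is the signal-to-noise ratio of the population components. The remaining factor is the price of estimating them. For the Gaussian kernel it is asymptotic to $(2\gamma)^{r-m}(m!/r!)^{1/2}d^{-(r-m)/2}$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{t:power}
Suppose $\nu>r-m/2$.
\begin{enumerate}
\item[(a)] Let $J/n\to p\in(0,1)$. Take any sequence $f\in\V_r$ with $\|f\|\le1$ and $\Lambda\to\Lambda_0\in[0,\infty]$. The power of the $R_J$ test tends to
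\[
\Phi\big(\mathcal{E}(p)\Lambda_0-\Phi^{-1}(1-\alpha_0)\big).
\]
\item[(b)] $\mathcal{E}$ has its unique maximum at $p=1/2$, where it equals $8/(3\pi)$.
\item[(c)] If $\min\{J,n-J\}=o(n)$ and $n\rho^2=O(d^{\,r-m/2})$, the $R_J$ test has trivial power.
\end{enumerate}
\end{theorem}

Thus $J=\lfloor n/2\rfloor$ maximizes the limiting power under $\Pp_\rho$ on the boundary, among all deterministic sequences of truncation levels. This choice does not depend on $r$, $\nu$ or the kernel. When $m=r$, it reaches the population rate $d^{r/2}$, even though $n\ll N_r$.

\begin{corollary}\label{c:exponent}
Let $\nu_r^*=\frac12\lfloor4r/3\rfloor$ and fix $\rho\in(0,1/2]$. If $\nu<\nu_r^*$, every test in Theorem \ref{t:filter} with $L,M=d^{o(1)}$ has trivial power. If $\nu>\nu_r^*$, the power of the $R_{\lfloor n/2\rfloor}$ test tends to one uniformly over $f\in\V_r$ with $\rho/2\le\|f\|\le1$.
\end{corollary}

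\begin{table}[h]
\centering
\caption{The exponent $\nu$ needed to detect a fixed departure of degree $r$}
\begin{tabular}{lccccccc}
\toprule
$r$ & 1 & 2 & 3 & 4 & 5 & 6 & general\\
\midrule
Population components & $1/2$ & $1$ & $3/2$ & $2$ & $5/2$ & $3$ & $r/2$\\
Empirical components, best filter & $1/2$ & $1$ & $2$ & $5/2$ & $3$ & $4$ & $\lfloor4r/3\rfloor/2$\\
KCM weights, any truncation & $\ge1$ & $\ge2$ & $\ge3$ & $\ge4$ & $\ge5$ & $\ge6$ & $\ge r$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{s:concl}

Under Assumptions \ref{a:model}--\ref{a:growth}, the effect of estimating the eigensystem can be summarized as follows.
\begin{enumerate}
\item It multiplies the smallest detectable $\|f\|^2$ by $d^{(r-m)/2}$ for piecewise monotone filters. For fixed signals, the sample-size exponent is unchanged in degrees one and two and increases in every higher degree.
\item When $r>m$, no use of the squared empirical components removes the polynomial loss.
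\item On the detection boundary, the best equally weighted truncation keeps half of the components.
\end{enumerate}
Several cases are not covered: integer $\nu$, non-uniform designs, estimated $\theta_0$, bootstrap critical values, and bandwidths that vary with $d$. It also remains open whether the sharp boundary of Theorem \ref{t:filter} holds for all the tests in Theorem \ref{t:all}.

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Useful Lemmas and Theorems}

\subsection{Known Inequalities}

Let $a\ge2$ be fixed. Complex-valued functions are handled through their real and imaginary parts.

\begin{enumerate}
\item[(F1)] For real $u\in\V_j$, $\|u\|_a\le(a-1)^{j/2}\|u\|_2$ \cite{beckner}.

\item[(F2)] Let $O$ be Haar distributed on $SO(d)$, let $f\in\V_r$, and put $u(O)=\sum_\alpha v_\alpha f(Ox_\alpha)$. Then $\E_O[f(Ox)f(Oy)]=\|f\|^2Q_r(\langle x,y\rangle)$ and $\|u\|_a\le C_a\|u\|_2$. The identity is Schur orthogonality. For the inequality, give $SO(d)$ the Hilbert--Schmidt metric. Its Ricci curvature is $(d-2)/4$, and $u$ is a Laplace eigenfunction with eigenvalue $r(r+d-2)/2$. Hypercontractivity of the heat semigroup \cite{bakry} gives the constant $(a-1)^{r(r+d-2)/(d-2)}$.

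\item[(F3)] Let $F$ be a function of independent variables, and let $F_\beta$ be any function that does not depend on the $\beta$-th one. Then $\|F-\E F\|_a\le C_a(\sum_\beta\|F-F_\beta\|_a^2)^{1/2}$. This follows from Burkholder's inequality, because the $\beta$-th martingale difference has $L_a$ norm at most $2\|F-F_\beta\|_a$. If $\E(F\mid x_\alpha)=\E F$, we reveal $x_\alpha$ first and omit its term.

\item[(F4)] For independent positive semidefinite $n\times n$ matrices $Y_\beta$ \cite[Theorem A.1]{cgt},
\[
\Big\|\,\big\|\textstyle\sum_\beta Y_\beta\big\|_{\op}\Big\|_a\le2\big\|\textstyle\sum_\beta\E Y_\beta\big\|_{\op}+C_a\log n\,\Big\|\max_\beta\|Y_\beta\|_{\op}\Big\|_a .
\]

\item[(F5)] If $P$ is a nonzero polynomial of degree at most two in Gaussian variables, then $\Pp(|P|\le u\|P\|_2)\le C\sqrt u$ \cite{carbery}.

\item[(F6)] For independent uniform signs $s_i$, $\E\exp(\sum_{i\ne j}c_{ij}s_is_j)\le\exp(C\sum c_{ij}^2)$, provided $\sum c_{ij}^2$ is below an absolute constant. See the proof of Theorem 1.1 in \cite{rv}.
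\end{enumerate}

\subsection{Gram Matrices}

Write $\bH=\sum_{j\ge m}\mu_j\bQ_j$ and $\bK_{<}=\bK-\bH$. Put $j_0=\max\{2m,r\}$.

\begin{lemma}\label{l:gram}
The following hold for the full sample, and also for the sample with one observation deleted.
\begin{enumerate}
\item[(i)] $\|\bQ_j-\bI\|_{\op}\prec\sigma_j$ for $m\le j\le j_0$. In particular, $\bI/2\preceq\bQ_j\preceq2\bI$ w.o.p.
\item[(ii)] $\|\bH-c\bI-\mu_m(\bQ_m-\bI)\|_{\op}\prec d^{-1/2}\sigma$. In particular, $\|\bH-c\bI\|_{\op}\prec\sigma$.
\item[(iii)] W.o.p., every $u\in\V_0\oplus\dots\oplus\V_{m-1}$ satisfies $\|u\|^2/2\le n^{-1}\sum_\alpha|u(x_\alpha)|^2\le2\|u\|^2$. This remains true if any one term is dropped from the sum.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use decoupling as in \cite{vershynin}. Let $\Delta=\bQ_j-\bI$ and $y=\big\|\|\Delta\|_{\op}\big\|_{2a}$. The diagonal of $\Delta$ is zero, so $\Delta$ is four times the average over subsets $T$ of the blocks $\Delta_{T\times T^c}$, padded with zeros. Given $(x_\alpha)_{\alpha\in T}$, the columns $u_\beta$ of such a block are independent, and $\E u_\beta u_\beta^\top=(\bQ_j)_{T\times T}/N_j$ by \eqref{e:funk}. By (F1), $\big\|\max_\beta|u_\beta|^2\big\|_a\le d^\epsilon\sigma_j^2$ for every $\epsilon>0$ and large $d$. Applying (F4) conditionally gives $y^2\le d^{2\epsilon}\sigma_j^2(1+y)$. Since $\sigma_j$ is at most a negative power of $d$, we get $y\le2d^\epsilon\sigma_j$ for small $\epsilon$. As $a$ is arbitrary, (i) follows.

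(ii) The degrees $m<j\le j_0$ contribute $O_\prec(\sigma_{m+1})$ by (i). By (F1) and \eqref{e:mu}, each entry of $\sum_{j>j_0}\mu_j(\bQ_j-\bI)$ has $L_a$ norm at most $C_aN_{2m+1}^{-1/2}$. The Hilbert--Schmidt norm of this matrix is therefore $\prec nN_{2m+1}^{-1/2}\le C\sigma_{m+1}$. Finally, $\sigma_{m+1}\asymp d^{-1/2}\sigma$.

(iii) The vector of orthonormal harmonics of degree below $m$ is isotropic. Its squared length is the constant $N_0+\dots+N_{m-1}\le Cn\,d^{\,m-1-\nu}$. By the matrix Chernoff inequality \cite{tropp}, its sample second moment matrix is within $1/4$ of the identity w.o.p. Dropping one term changes this matrix by $o(1)$.
\end{proof}

\subsection{Resolvent Estimates}

Let $\ell_i=n\hat\lambda_i\in[0,nh(1)]$ be the eigenvalues of $\bK$. Fix an arbitrarily small $\epsilon_0\in(0,\nu/4)$, and define
\[
s(t)=\sigma+|t-c|,\qquad \eta_0(t)=d^{\epsilon_0}n^{-1/2}s(t),
\]
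\[
\mathcal{D}=\{z=t+\ii\eta:\ 0\le t\le nh(1),\ \eta_0(t)\le\eta\le n^2\}.
\]
For $z\in\mathcal{D}$ put $s=s(t)+\eta$. Then
\begin{equation}\label{e:domain}
\frac{s}{\sqrt n\,\eta}\le2d^{-\epsilon_0},\qquad \int_0^{nh(1)}\frac{dt}{s(t)}\le C\log d .
\end{equation}
On $\mathcal{D}$, the resolvent quantities below and their derivatives in $z$ are bounded by fixed powers of $d$. We use three consequences without further comment. Events that fail w.o.p.\ contribute $O(d^{-D})$ to expectations. A bound with $\prec$ is equivalent to the corresponding bounds on all moments. Bounds proved for each $z$ hold simultaneously on $\mathcal{D}$, by a net argument.

Let $G=(\bK-z)^{-1}$ and $g_\alpha=G_{\alpha\alpha}$. Let $G^{(\alpha)}$ be the resolvent with observation $\alpha$ deleted, padded with zeros. Let $k_\alpha$ and $b_\alpha$ be the $\alpha$-th columns of $\bK$ and $\bB$. Let $v_\alpha$ be the $\alpha$-th column of $G$ divided by $g_\alpha$. Its $\alpha$-th entry is $1$, and its other entries are those of $-G^{(\alpha)}k_\alpha$. Define
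\[
q_\alpha=k_\alpha^\top G^{(\alpha)}k_\alpha,\qquad \vartheta_\alpha=b_\alpha^\top G^{(\alpha)}k_\alpha,\qquad \xi_\alpha=z-h(1)+q_\alpha .
\]
The Schur complement formula and the identity $\eta\,G^*G=\im G$ give
\begin{equation}\label{e:schur}
g_\alpha=-\frac1{\xi_\alpha},\quad G=G^{(\alpha)}+g_\alpha v_\alpha v_\alpha^\top,\quad |g_\alpha|\,|v_\alpha|^2\le\frac1\eta,\quad b_\alpha^\top v_\alpha=-\vartheta_\alpha .
\end{equation}
We write $\bar g$, $\bar\xi$ and $\bar\vartheta$ for the expectations of $g_\alpha$, $\xi_\alpha$ and $\vartheta_\alpha$. By (F3) and \eqref{e:schur},
\begin{equation}\label{e:trace}
\tr G-n\bar g\prec\sqrt n/\eta .
\end{equation}

\begin{lemma}\label{l:conc}
On $\mathcal{D}$,
\[
\xi_\alpha-\bar\xi\prec\frac{s^2}{\sqrt n\,\eta},\qquad \vartheta_\alpha-\bar\vartheta\prec\frac{s\,\sigma_r}{\sqrt n\,\eta}.
\]
\end{lemma}

\begin{proof}
By rotation invariance, $\E(q_\alpha\mid x_\alpha)$ and $\E(\vartheta_\alpha\mid x_\alpha)$ are constant. So (F3) applies with only the terms $\beta\ne\alpha$. Apply \eqref{e:schur} to observation $\beta$ in the sample without $\alpha$, and call the resulting quantities $g$ and $v$. They are independent of $x_\alpha$. Deleting $\beta$ changes $q_\alpha$ by $g\,u(x_\alpha)^2$, and it changes $\vartheta_\alpha$ by $g\,u(x_\alpha)\tilde u(x_\alpha)$, where
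\[
u=\sum_{\gamma\ne\alpha}v_\gamma\,k(\cdot,x_\gamma),\qquad \tilde u=\sum_{\gamma\ne\alpha}v_\gamma\,Q_r(\langle\cdot,x_\gamma\rangle).
\]
Here $v_\gamma$ denotes an entry of $v$. We bound these two functions on the events of Lemma \ref{l:gram} for the sample without $\alpha$. All matrices in this proof refer to that sample.

By (F1) and \eqref{e:funk}, $\|\tilde u\|_a\le C_a(v^*\bQ_rv/N_r)^{1/2}\le C_a\sigma_r|v|/\sqrt n$.

For every $j\ge m$ we have $\|\bQ_j\|_{\op}/N_j\le C/N_m$. This follows from Lemma \ref{l:gram}(i) if $j\le j_0$, and from $\|\bQ_j\|_{\op}\le n$ otherwise. By (F1) and \eqref{e:mu}, the part of $u$ of degree at least $m$ has $L_a$ norm at most $C_a|v|/\sqrt{N_m}\le C_a\sigma|v|/\sqrt n$.

Let $u_<$ be the part of $u$ of degree below $m$. The vector $(\bK-z)v$ vanishes off coordinate $\beta$. Hence $u_<(x_\gamma)=((z-\bH)v)_\gamma$ for $\gamma\ne\alpha,\beta$. Lemma \ref{l:gram}(ii) and (iii) give
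\[
\|u_<\|^2\le\frac2n\,|(z-\bH)v|^2\prec\frac{s^2|v|^2}{n}.
\]
With (F1), we conclude that $\|u\|_a\prec s|v|/\sqrt n$ for every $a$.

Now integrate over $x_\alpha$ first, and use H\"older's inequality and $|g|\,|v|^2\le1/\eta$. The two changes have $L_a$ norms $\prec s^2/(n\eta)$ and $\prec s\sigma_r/(n\eta)$. The claims follow from (F3).
\end{proof}

\begin{lemma}\label{l:diag}
On $\mathcal{D}$, we have $|g_\alpha|\le C/\sigma$ w.o.p. Moreover, $g_\alpha\prec1/s$ and $1/\bar\xi\prec1/s$.
\end{lemma}

\begin{proof}
Fix $0<\epsilon<\epsilon_0/2$ and put $s_*=\sigma+d^{-\epsilon}|z-c|$. Then $\max\{\sigma,d^{-\epsilon}s/2\}\le s_*\le s$. By Lemma \ref{l:conc} and \eqref{e:domain}, $\xi_\alpha-\bar\xi=o(s_*)$ w.o.p. It therefore suffices to show that $|\bar\xi|\ge\delta s_*$ for a constant $\delta>0$.

Work in the sample without $\alpha$, and let $\E_\alpha$ integrate over $x_\alpha$. Let $u$ be a unit eigenvector of the kernel matrix, with eigenvalue $\ell$. Keep only the degrees $j\le m$ in $\sum_\gamma u_\gamma k(\cdot,x_\gamma)$. Lemma \ref{l:gram}(i) and (iii) give, w.o.p.,
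\[
2n\,\E_\alpha(k_\alpha^\top u)^2\ge|\bK_<u|^2+\sigma^2 .
\]
Lemma \ref{l:gram}(ii) gives $|\ell-c|\le|\bK_<u|+d^\epsilon\sigma$. So $s_*\le2\sigma+|\bK_<u|+|\ell-z|$, and
\[
s_*^2\le C\big(n\,\E_\alpha(k_\alpha^\top u)^2+|\ell-z|^2\big).
\]
Multiply by $\eta/(n|\ell-z|^2)$ and sum over an eigenbasis. This yields
\[
s_*^2\,n^{-1}\im\tr G^{(\alpha)}\le C(\im\E_\alpha q_\alpha+\eta).
\]
We have $|\tr G-\tr G^{(\alpha)}|\le1/\eta$ by \eqref{e:schur}, and $s_*^2/(n\eta)\le\eta$ by \eqref{e:domain}. Also $\im\bar\xi=\eta+\E\im q_\alpha\ge\eta$. Taking expectations gives
\begin{equation}\label{e:lower}
s_*^2\im\bar g\le C_1\im\bar\xi .
\end{equation}

Suppose that $|\bar\xi|\le\delta s_*$. Then w.o.p.\ $|\xi_\alpha|\le2\delta s_*$, so that
\[
\im g_\alpha=\frac{\im\xi_\alpha}{|\xi_\alpha|^2}\ge\frac{\im\xi_\alpha}{4\delta^2s_*^2}.
\]
Taking expectations gives $s_*^2\im\bar g\ge\im\bar\xi/(8\delta^2)$. This contradicts \eqref{e:lower} when $8\delta^2C_1<1$.
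\end{proof}

The next lemma passes from resolvents to sums over ranks. Put $z(t)=t+\ii\eta_0(t)$. Let $t_J=\ell_J$ for $J\ge1$, and $t_0=\ell_1$.

\begin{lemma}\label{l:transfer}
Let $y_1,\dots,y_n$ be real random variables and $F(z)=\sum_iy_i/(\ell_i-z)$. Let $\bar F$ be deterministic and analytic in the upper half-plane. Suppose that, for a deterministic $\chi>0$ and simultaneously on $\mathcal{D}$,
\[
F-\bar F\prec\frac{\chi\sqrt n}{\eta},\qquad \sum_i\frac{|y_i|\,\eta}{|\ell_i-z|^2}\prec\frac{\chi n}{s}.
\]
Then, simultaneously for $0\le J<J'\le n$,
\[
\sum_{J<i\le J'}y_i=\frac1\pi\im\int_{z(t_{J'})}^{z(t_J)}\bar F(z)\,dz+O_\prec(d^{\epsilon_0}\chi\sqrt n).
\]
The same holds with the main term replaced by $\pi^{-1}\int_{t_{J'}}^{t_J}\im\bar F(z(t))\,dt$.
\end{lemma}

\begin{proof}
Let $\psi_t(\ell)=\pi^{-1}\arg(z(t)-\ell)$. Then
\[
\big|\psi_{t_J}(\ell_i)-1\{i\le J\}\big|\le\frac{\eta_0(t_J)}{|\ell_i-z(t_J)|}.
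\]
We also have $|\ell_i-z(t)|^{-1}\le5\int_{\eta_0(t)}^{n^2}|\ell_i-t-\ii\eta|^{-2}d\eta$, as one sees by restricting $\eta$ to the range from $|\ell_i-z(t)|$ to twice that value. The second hypothesis gives
\begin{equation}\label{e:abs}
\sum_i\frac{|y_i|}{|\ell_i-z(t)|}\prec\frac{\chi n}{s(t)} .
\end{equation}
So replacing the indicators by $\psi$ costs $O_\prec(d^{\epsilon_0}\chi\sqrt n)$. Next,
\[
\sum_iy_i\{\psi_{t_{J'}}(\ell_i)-\psi_{t_J}(\ell_i)\}=\frac1\pi\im\int_{z(t_{J'})}^{z(t_J)}F(z)\,dz .
\]
Integrate $F-\bar F$ along the path that rises to height $n^2$, crosses horizontally and descends. By the first hypothesis this integral is $\prec\chi\sqrt n$, which proves the first claim.

For the second claim, integrate $\bar F$ along the curve $z(t)$. On this curve $\bar F\prec\chi n/s(t)$, by \eqref{e:abs} and the first hypothesis. Also $|z'(t)-1|\le d^{\epsilon_0}n^{-1/2}$ almost everywhere. Now use \eqref{e:domain}.
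\end{proof}

\subsection{A Coupling}

\begin{lemma}\label{l:couple}
Condition on covariates with $\|\bB\|_{\op}\le1$. There is a coupling of $\Pp_0$ and $\Pp_\rho$ with the following property. For all $w\ne0$ and all thresholds, the two decisions based on $\sum_iw_iZ_i^2$ differ with probability at most $C\delta_w^{2/5}$, where
\[
\delta_w=\rho^2\Big(\frac{|\sum_iw_iA_{ii}|}{|w|}+\|\bB\|_{\op}\Big).
\]
\end{lemma}

\begin{proof}
Take $Z\sim\mathcal{N}(0,\bI)$ under the null, and $SZ$ with $S=(\bI+\rho^2A)^{1/2}$ under the alternative. Let $W=\operatorname{diag}(w)$. The two statistics differ by $Z^\top(SWS-W)Z$. This has mean $\rho^2\sum_iw_iA_{ii}$ and standard deviation $\sqrt2\|SWS-W\|_{\HS}\le C\rho^2\|\bB\|_{\op}|w|$. Its $L_2$ norm is therefore at most $C\delta_w|w|$.

The null statistic has standard deviation $\sqrt2|w|$. By (F5), it lies within $u|w|$ of the threshold with probability at most $C\sqrt u$. By Chebyshev's inequality, the decisions differ with probability at most $C\sqrt u+C\delta_w^2/u^2$. Take $u=\delta_w^{4/5}$.
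\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{t:signal}}

\emph{Part (a).} By \eqref{e:schur}, $\tr(G\bB)=-\sum_\alpha g_\alpha\vartheta_\alpha$. Lemmas \ref{l:conc} and \ref{l:diag} give
\begin{equation}\label{e:GB}
\tr(G\bB)=-\bar\vartheta\tr G+O_\prec(\sigma_r\sqrt n/\eta).
\end{equation}
By \eqref{e:funk} and \eqref{e:schur},
\begin{equation}\label{e:theta}
\bar\vartheta=\frac{\mu_r}{N_r}\,\E\tr(G^{(\alpha)}\bQ_r)=\frac{\mu_r}{N_r}\big\{n\bar g+\E\tr(G\bB)+O(1/\eta)\big\}.
\end{equation}
Insert \eqref{e:GB}, and use $|\bar g|\le C/\sigma$ and \eqref{e:domain}. This gives $|\bar\vartheta|\le C\kappa(1+|\bar\vartheta|)$. Since $\kappa\le C\sigma_r\to0$,
\begin{equation}\label{e:thetabound}
|\bar\vartheta|\le C\kappa .
\end{equation}
The first expression in \eqref{e:theta} and $0\preceq\bQ_r\preceq2\bI$ also give $0\le\im\bar\vartheta\le CN_r^{-1}(n\im\bar g+1/\eta)$. Therefore
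\begin{equation}\label{e:im}
|\im(n\bar\vartheta\bar g)|\le C\kappa\,(n\im\bar g+1/\eta).
\end{equation}

We apply Lemma \ref{l:transfer} twice. First take $y_i=1$, $\bar F=n\bar g$ and $\chi=1$. Then take $y_i=A_{ii}$, $\bar F=-n\bar\vartheta\bar g$ and $\chi=\sigma_r$. The hypotheses follow from \eqref{e:trace}, \eqref{e:GB}, \eqref{e:thetabound}, Lemma \ref{l:diag} and $|A_{ii}|\le\|\bB\|_{\op}\prec\sigma_r$. Compare the two main terms using \eqref{e:im}, and note that $\int dt/\eta_0(t)\le C\sqrt n\log d$. We obtain
\[
\Big|\sum_{i\in I}A_{ii}\Big|\le C\kappa|I|+O_\prec(d^{\epsilon_0}\sigma_r\sqrt n).
\]
The left side is also $\prec\sigma_r|I|$. Since $\epsilon_0$ is arbitrary, (a) follows.

\medskip\noindent\emph{Part (b).} We first check that the spectral distribution of $(\bK-c\bI)/\sigma$ tends to the semicircle law in probability. Since $\bK_<$ has rank $o(n)$, Lemma \ref{l:gram}(ii) allows us to replace this matrix by $(\bQ_m-\bI)/\sigma_m$.

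Fix $\zeta$ with $\im\zeta>0$, and let $\tilde G$ be the resolvent of the latter matrix at $\zeta$. Then $\tilde G_{\alpha\alpha}=-1/(\zeta+\tilde q_\alpha)$, where $\tilde q_\alpha$ is the analogue of $q_\alpha$. The bound on $\tilde u$ in the proof of Lemma \ref{l:conc}, with $m$ in place of $r$, gives $\tilde q_\alpha-\E\tilde q_\alpha\prec n^{-1/2}$. By \eqref{e:funk} and Lemma \ref{l:gram}(i),
\[
\E\tilde q_\alpha=n^{-1}\E\tr(\tilde G^{(\alpha)}\bQ_m)=\E\tilde G_{\alpha\alpha}+o(1).
\]
Every limit point of $\E\tilde G_{\alpha\alpha}$ thus solves $g=-1/(\zeta+g)$ with $\im g\ge0$. The unique solution is the Stieltjes transform $g_{\rm sc}(\zeta)$ of the semicircle law. Together with \eqref{e:trace}, this proves the convergence.

It follows that $(\ell_J-c)/\sigma\to x_p$ in probability. At $z=c+\sigma\zeta$ we have $\sigma\bar g\to g_{\rm sc}(\zeta)$. By \eqref{e:theta} and $\|\bB\|_{\op}\prec\sigma_r$, also $\bar\vartheta/\kappa\to g_{\rm sc}(\zeta)$. Hence $\Psi(\zeta)=(\bar\vartheta/\kappa)(\sigma\bar g)$ tends to $g_{\rm sc}(\zeta)^2$. It is uniformly bounded for $z\in\mathcal{D}$, so the convergence is locally uniform in the upper half-plane.

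Fix $\delta\in(0,p)$ and let $J_0=\lfloor\delta n\rfloor$. Since $\nu>r-m$, we have $d^{2\epsilon_0}\sigma_r\sqrt n=o(n\kappa)$ for small $\epsilon_0$. Lemma \ref{l:transfer} gives
\[
\frac1{n\kappa}\sum_{J_0<i\le J}A_{ii}=-\frac1\pi\im\int\Psi(\zeta)\,d\zeta+o_p(1),
\]
where the path runs from a point converging to $x_p$ to a point converging to $x_\delta$. Choose a rectangular path of height one and use bounded convergence. Because $-g_{\rm sc}^2=1+\zeta g_{\rm sc}$, the limit is
\[
\int_{x_p}^{x_\delta}\frac{x\sqrt{4-x^2}}{2\pi}\,dx .
\]
By (a), the ranks $i\le J_0$ contribute at most $C\delta+o_p(1)$. Letting $\delta\to0$ proves (b).

\medskip\noindent\emph{Part (c).} We may assume $\|f\|=1$. Let $F=\bff^\top G\bff-\tr(G\bQ_r)$. Rotating all the $x_\alpha$ preserves their joint law and leaves $\bK$ and $\bQ_r$ unchanged. In computing moments we may therefore replace $f$ by $f(O\,\cdot)$, with $O$ an independent Haar rotation. By (F2), $\E F=0$.

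Deleting observation $\beta$ changes $F$ by $g_\beta\{(\bff^\top v_\beta)^2-v_\beta^\top\bQ_rv_\beta\}$. By (F2), Lemma \ref{l:gram}(i) and \eqref{e:schur}, this has $L_a$ norm at most $C_a/\eta$. So $F\prec\sqrt n/\eta$ by (F3). In particular,
\[
\bff^\top(\im G)\bff\le2\im\tr G+|F|\prec n/s .
\]
Apply Lemma \ref{l:transfer} with $y_i=(\bU_i^\top\bff)^2-1-A_{ii}$, $\bar F=0$ and $\chi=1$.

\medskip\noindent\emph{Part (d).} Take $z=t+\ii\eta$ with $\eta=n^{-1/4}s(t)$. This point lies in $\mathcal{D}$. Put $\Theta=\im G$ and
\[
T=\tr(\Theta\bB\Theta\bB)\ge\sum_i\frac{A_{ii}^2\,\eta^2}{|\ell_i-z|^4}.
\]
For each $i$, integrate over an interval of length $n^{-1/4}s(\ell_i)$ that has $\ell_i$ as an endpoint and lies in $[0,nh(1)]$. This shows that
\begin{equation}\label{e:pinch}
\sum_iA_{ii}^2\le C\int_0^{nh(1)}\eta\,T\,dt .
\end{equation}

Let $P_\alpha=b_\alpha^\top\Theta\bB v_\alpha$. Then $T=\im\sum_\alpha g_\alpha P_\alpha$, and
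\begin{equation}\label{e:split}
\sum_\alpha g_\alpha P_\alpha=-\frac1{\bar\xi}\sum_\alpha P_\alpha-\sum_\alpha g_\alpha P_\alpha\,\frac{\xi_\alpha-\bar\xi}{\bar\xi}.
\end{equation}
The last fraction is $\prec n^{-1/4}$ by Lemmas \ref{l:conc} and \ref{l:diag}. Moreover,
\[
\sum_\alpha|g_\alpha P_\alpha|\le\|\Theta^{1/2}\bB\|_{\HS}\|\Theta^{1/2}\bB G\|_{\HS}\le\frac{\|\bB\|_{\op}^2\tr\Theta}{\eta}\prec\frac{n\sigma_r^2}{s\eta}.
\]

To bound $\E P_\alpha$, write $\Theta=\Theta'+\im(g_\alpha v_\alpha v_\alpha^\top)$ with $\Theta'=\im G^{(\alpha)}$. By \eqref{e:schur}, \eqref{e:thetabound} and Lemma \ref{l:conc}, the second term contributes at most
\[
|\vartheta_\alpha|\,\|\bB\|_{\op}/\eta\prec\sigma_r(\kappa+\sigma_rn^{-1/4})/\eta .
\]
The first term contributes $b_\alpha^\top\Theta'(b_\alpha-\bB G^{(\alpha)}k_\alpha)$. By \eqref{e:funk}, its expectation over $x_\alpha$ is
\[
\frac1{N_r}\tr(\Theta'\bQ_r)-\frac{\mu_r}{N_r}\tr(\Theta'\bB G^{(\alpha)}\bQ_r)\prec\frac{\sigma_r^2}{s}\Big(1+\frac{\sigma_r}\eta\Big)\le\frac{C\sigma_r(\sigma_rn^{-1/4}+\kappa)}{\eta}.
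\]
Taking expectations in \eqref{e:split} gives $\eta\,\E T\prec n\sigma_r(\kappa+\sigma_rn^{-1/4})/s(t)$. Insert this in \eqref{e:pinch}, and use \eqref{e:domain} and $\kappa\asymp\sigma_rd^{-(r-m)/2}$. \qed

\subsection{Proof of Theorem \ref{t:filter}}

Work on the event of Theorem \ref{t:signal}(a), intersected with $\{\|\bB\|_{\op}\le\min(1,d^\epsilon\sigma_r)\}$. A filter with $w=0$ does not use the errors, so assume $w\ne0$. Write
\[
w_i=\int_0^\infty\big(1\{w_i>u\}-1\{w_i<-u\}\big)\,du .
\]
Each level set is a union of at most $L$ intervals. Applying Theorem \ref{t:signal}(a) to each interval gives
\[
\Big|\sum_iw_iA_{ii}\Big|\le C\kappa\sum_i|w_i|+2Ld^\epsilon\sigma_r\int_0^\infty\min\big\{\#\{i:|w_i|>u\},\sqrt n\big\}\,du .
\]
The integral is at most the sum of the $\lceil\sqrt n\rceil$ largest $|w_i|$, and hence at most $2n^{1/4}|w|$. Therefore
\[
\delta_w\le C\rho^2\big(\kappa\sqrt n+Ld^\epsilon n^{1/4}\sigma_r\big).
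\]
Lemma \ref{l:couple} and a union bound over the $M$ tests give the stated inequality.

For cases (i) and (ii) it remains to control the second term in braces. Recall that $\nu<m$. If $\nu\le r-m/2$, then $\nu<2r/3$, so $n^{3/4}d^{-r/2}$ is at most a negative power of $d$. If $\nu>r-m/2$, then $r<3m/2$, and so $2(r-m)<r-m/2<\nu$. In that case
\begin{equation}\label{e:ratio}
\frac{n^{1/4}\sigma_r}{\kappa\sqrt n}\asymp d^{(r-m)/2-\nu/4}
\end{equation}
is a negative power of $d$. In both cases the claims follow on taking $\epsilon$ small. \qed

\subsection{Proof of Theorem \ref{t:all}}

Condition on the covariates and put $D=\rho^2A$. The law of $(Z_i^2)_i$ is unchanged if $Z$ is multiplied by an independent diagonal matrix $S$ of uniform signs $s_i$. It therefore suffices to bound the $\chi^2$ divergence of the mixture of the laws $\mathcal{N}(0,\bI+SDS)$ from $\mathcal{N}(0,\bI)$. When $\|D\|_{\op}\le1/2$, Gaussian integration gives
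\[
1+\chi^2=\E_S\det(\bI-DSDS)^{-1/2}\le\E_S\exp\Big(\tfrac12\sum_{i,j}D_{ij}^2s_is_j+\tfrac12\|DSDS\|_{\HS}^2\Big).
\]
We have $\|DSDS\|_{\HS}^2\le\tr D^4$ and $\sum_{i,j}D_{ij}^4\le\sum_i\big((D^2)_{ii}\big)^2\le\tr D^4$. By (F6), if $\tr D^4$ is small,
\[
1+\chi^2\le\exp\Big(\tfrac12\rho^4\sum_iA_{ii}^2+C\tr D^4\Big).
\]
By Theorem \ref{t:signal}(d) and the hypothesis,
\[
\rho^4\,\E\sum_iA_{ii}^2\le Cd^\epsilon(n\rho^2)^2d^{-r-2\omega}\le Cd^{-\epsilon}.
\]
Since $n^{-1/2}\le Cd^{-2\omega}$, we also have $(\tr D^4)^{1/2}\prec\rho^4\sqrt n\,\sigma_r^2\le Cd^{-2\epsilon}$. So the conditional total variation distance tends to zero in probability. It is bounded, so its expectation tends to zero as well. \qed

\subsection{Proof of Theorem \ref{t:power}}

(a) Let $W=\sum_{i\le J}\bU_i\bU_i^\top-(J/n)\bI$ and $s_n=\sqrt{2np(1-p)}$. The Beta distribution is asymptotically normal, so the test rejects when
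\[
\frac{\be^\top W\be}{\tau^2s_n}>\big(\Phi^{-1}(1-\alpha_0)+o(1)\big)\frac{|\be|^2}{n\tau^2}.
\]
Substitute $\be=\bff+\tau\boldsymbol{e}$. The term $\boldsymbol{e}^\top W\boldsymbol{e}/s_n$ tends in law to $\mathcal{N}(0,1)$. The cross term contributes $O_p(\|f\|)$. Apply Theorem \ref{t:signal}(c) at $J$ and at $n$, and use $\tr A=\tr\bB=0$. This gives
\[
\bff^\top W\bff=\|f\|^2\Big(\sum_{i\le J}A_{ii}+O_\prec(\sqrt n)\Big).
\]
The remainder is $o_p(n\kappa)$, because $\kappa\sqrt n$ is of the order of a positive power of $d$. Since $\Lambda=\|f\|^2\tau^{-2}\kappa\sqrt{n/2}$, Theorem \ref{t:signal}(b) yields
\[
\frac{\bff^\top W\bff}{\tau^2s_n}=\mathcal{E}(p)\,\Lambda\,(1+o_p(1)).
\]
If $\Lambda_0<\infty$, then $\|f\|\to0$ and $|\be|^2/(n\tau^2)\to1$ in probability, which gives the stated limit. If $\Lambda_0=\infty$, all the other terms are $O_p(1)$ and the power tends to one.

(b) By symmetry, take $p\le1/2$ and write $x_p=2\sin\varphi$ with $\varphi\in[0,\pi/2)$. Then
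\[
u:=1-2p=\frac2\pi(\varphi+\sin\varphi\cos\varphi),\qquad \mathcal{E}(p)=\frac8{3\pi}\,\frac{\cos^3\varphi}{\sqrt{1-u^2}} .
\]
The function $1-u^2-\cos^6\varphi$ vanishes at $0$ and at $\pi/2$. Its derivative is
\[
2u\cos^2\varphi\,\Big\{\frac{(3\pi/2)\cos^2\varphi}{1+2\varphi/\sin2\varphi}-\frac4\pi\Big\}.
\]
The expression in braces decreases strictly from $3\pi/4-4/\pi>0$ to $-4/\pi$. So the function first increases and then decreases, and it is positive on $(0,\pi/2)$. This proves (b).

(c) Let $J_*=\min\{J,n-J\}$. The test has weights $w_i=1\{i\le J\}-t_1$ for a constant $t_1$, so $|w|^2\ge J(n-J)/n\ge J_*/2$. Since $\tr A=0$,
\[
\sum_iw_iA_{ii}=\sum_{i\le J}A_{ii}=-\sum_{i>J}A_{ii}.
\]
Theorem \ref{t:signal}(a) gives $\delta_w\le C\rho^2(\kappa\sqrt{J_*}+d^\epsilon n^{1/4}\sigma_r)$ w.o.p. This tends to zero by $\rho^2\kappa\sqrt n=O(1)$, $J_*=o(n)$ and \eqref{e:ratio}. Apply Lemma \ref{l:couple}. \qed

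\subsection{Proof of Corollary \ref{c:exponent}}

For $r=3j$, $3j+1$ and $3j+2$, the value of $\nu_r^*$ is $2j$, $2j+\frac12$ and $2j+1$, respectively. In each case, the increasing function $\nu+\lceil\nu\rceil/2$ is below $r$ for $\nu<\nu_r^*$ and above $r$ for $\nu>\nu_r^*$. Apply Theorem \ref{t:filter}(ii) in the first case. In the second, apply Theorem \ref{t:power}(a) with $\Lambda_0=\infty$ to an arbitrary sequence of alternatives. \qed

\subsection{Proof of Proposition \ref{p:bench}}

(a) Let $\Pi(x,y)=\sum_{j\le r}N_jQ_j(\langle x,y\rangle)$ and $V=\sum_{\alpha\ne\beta}\Pi(x_\alpha,x_\beta)\varepsilon_\alpha\varepsilon_\beta$. The statistic equals $J_r+V/|\be|^2$, and $\E\,\Pi(x_1,x_2)^2=J_r$. Under the null, $\E(V/|\be|^2)^2\le2J_r$, so Chebyshev's inequality gives the level.

Under the alternative, $\E V=n(n-1)\|f\|^2$. By Hoeffding's decomposition and (F1),
\[
\operatorname{Var}V\le2n^2\,\E[\Pi(x_1,x_2)^2\varepsilon_1^2\varepsilon_2^2]+4n^3\,\E[\varepsilon^2f(X)^2]\le C(n^2J_r+n^3\|f\|^2).
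\]
So $V/\E V\to1$ in probability. Since $|\be|^2=O_p(n)$ and $n\|f\|^2/\sqrt{J_r}\to\infty$, the power tends to one.

(b) By \eqref{e:mix} and $\rho^2\bB\succeq-\bI/4$, the Kullback--Leibler divergence of $\Pp_\rho$ from $\Pp_0$ is at most $C\rho^4\E\|\bB\|_{\HS}^2\le C\rho^4n^2/N_r$. This tends to zero.

(c) The weights are $w_i=\hat\lambda_i1\{i\le J\}-t_1$. Since $\tr A=0$ and $\sum_i\hat\lambda_i=h(1)$, we have $|\sum_iw_iA_{ii}|\le h(1)\|\bB\|_{\op}$. Also $\hat\lambda_1\ge\mu_0$ and $\hat\lambda_n\le h(1)/n$, so $|w|\ge(w_1-w_n)/\sqrt2$ is bounded away from zero. Hence $\delta_w\prec\sigma_r$, and Lemma \ref{l:couple} gives the claim. \qed

\end{document}
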